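\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\ub}{\textsc{UntwistBoost}}
\newcommand{\wl}{\textsc{wl}}

\title{Being Bluntly Optimal:\\ Boosting under Massart Noise at the Noise-Free Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Massart noise, each label is flipped with an unknown, instance-dependent probability of at most $\eta<1/2$. Boosting is delicate in this model, because reweighting can raise the noise beyond what the weak learner tolerates. Given a weak learner with edge $\gamma$ at noise rates up to $(1-\sigma)/2$, the best known booster reaches error $\eta(1+O(\sigma))$ in $O(\log^2(1/\eta)/\gamma^2)$ rounds, and its output is not a vote. We determine the optimal number of calls to the weak learner: error $\eta+\varepsilon$ takes $\Theta\big((\sigma/\gamma)^2\log((1-2\eta)/\varepsilon)\big)$ calls, for $\varepsilon$ down to the same order $\eta\sigma$. For targets with a margin over a base class, this improves the dependence on $\varepsilon$ exponentially. We also show that a plain majority vote tolerates Massart noise, with the exact binomial error term of noise-free boost-by-majority. Finally, coordinate descent on one fixed smooth potential tolerates it too, so the impossibility theorem of Long and Servedio fails without convexity. All three boosters use losses whose minimizers ``untwist'' label noise. The optimal one also adds label noise on purpose.
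\end{abstract}

\section{Introduction}

Boosting turns weak hypotheses into an accurate vote, and on clean data its cost is well understood. With edge $\gamma$, error $\varepsilon$ takes $\Theta(\log(1/\varepsilon)/\gamma^2)$ calls to the weak learner \cite{freund95}. Label noise changes the picture. Long and Servedio \cite{ls10} showed that every booster which descends a convex potential over weighted votes is defeated by uniformly random flips. They asked whether this extends to a wider class of potentials. For the more realistic model of \emph{Massart noise} \cite{mn06}, where the flip rate varies with the instance, Diakonikolas et al.\ \cite{diklst} gave the first booster. Their work leaves two basic questions unanswered. \emph{How many calls to the weak learner does Massart noise require? Can the output still be a majority vote?}

We answer both questions with an idea of Sypherd, Nock and Sankar \cite{sns}. They view corruption as a \emph{twist} of the posterior, and call a loss \emph{twist-proper} if a hyperparameter can make its minimizer undo the twist. They also observe that one fixed hyperparameter can be useful against a twist that varies over the domain, provided that the twist is \emph{Bayes blunting}: it moves the posterior towards $1/2$ without crossing it. Massart noise is such a twist. Our starting point is that a booster's weights apply a second twist, which is determined by the loss. If the loss untwists symmetric noise of a rate slightly above $\eta$, this second twist is too weak to reverse the Bayes label. The weak learner therefore always faces Massart noise, and no example has to be frozen or withheld.

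Applied to the sigmoid loss, this principle gives a fixed potential for which coordinate descent tolerates Massart noise (Theorem~\ref{thm:fixed}). Applied to boost-by-majority, it gives an unweighted vote whose excess error is the binomial tail of the noise-free theory (Theorem~\ref{thm:vote}).

The principle also leaves some slack: many reweighted examples are less noisy than the weak learner could bear. We spend this slack by blunting them further. The weak learner must then find its edge $\gamma$ in a signal of strength about $\sigma$, which makes it as useful as a noise-free learner with edge of order $\gamma/\sigma$. The resulting number of calls (Theorem~\ref{thm:blunt}) is optimal up to a constant factor (Theorem~\ref{thm:lower}).

\section{Related work}

\emph{Massart boosting.} The closest work is \cite{diklst}. In our notation, it reaches error $\eta(1+O(\sigma))$ in $O(\log^2(1/\eta)/\gamma^2)$ rounds. It keeps the noise under control by withholding instances on which the current score is large. A new weak hypothesis is not added on those instances, so the output is not a vote. The same paper shows, under cryptographic assumptions, that efficient black-box boosters cannot in general beat error $\eta$. This is why $\eta+\varepsilon$ is the benchmark. For halfspaces it can be reached directly \cite{dgt,ckmy,ckst}, by algorithms that use the linear structure of the target.

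\emph{Symmetric noise.} When the flip rate is constant, one can boost with branching programs \cite{ks05,ls05}, or run boost-by-majority with statistical queries \cite{ad98}. Changing the model class can also rescue convex potentials \cite{mnw}. Non-convex potentials have long been proposed as a remedy \cite{freund01,freund09,ssnbs}, but we know of no earlier guarantee for such a booster under Massart noise.

\emph{Borrowed ingredients.} Up to an affine change, formula \eqref{eq:untwist} below is the unbiased loss of Natarajan et al.\ \cite{ndrt}. For symmetric noise of known rate it simply reproduces the clean risk. Under Massart noise it is biased, and Lemma~\ref{lem:twist} shows that the bias is harmless. The binomial potential and the random weak hypotheses in our lower bound are Freund's \cite{freund95}; see also \cite{schapire01}. Random relabeling and steps against the current classifier appear in agnostic boosting \cite{kk09}, which needs a stronger weak learner. Corrective steps also appear in \cite{diklst}. The booster of \cite{sns} minimizes a convex surrogate, and its guarantees concern convergence on the training sample.

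\section{Weak learners for Massart noise}

Let $f:\mathcal X\to\{-1,1\}$ be a target from a class $\mathcal C$. A distribution $D$ on $\mathcal X\times\{-1,1\}$ has \emph{bias at least $\beta$} if
\[
f(x)\,\E[Y\mid X=x]\ \ge\ \beta\qquad\text{almost surely.}
\]
This is Massart noise of rate at most $\eta=(1-\beta)/2$. The booster draws examples from such a $D$, knows $\beta$, and seeks $g$ with small $\err(g)=\pr_D[g(X)\ne Y]$. Expectations without a subscript are under $D$.

\medskip\noindent\textbf{Weak learners.} Fix a tolerance $\sigma\in(0,\beta)$. A weak learner \wl{} receives $m$ independent examples from a distribution $D'$ and returns $h:\mathcal X\to\{-1,1\}$. We consider two guarantees. Each must hold with probability at least $2/3$ whenever $D'$ has bias at least $\sigma$ for some $f\in\mathcal C$.

\begin{assumption}[\textbf{A}, absolute edge]
$\E_{D'}[Yh(X)]\ge\gamma$, where $0<\gamma\le\sigma$.
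\end{assumption}
\begin{assumption}[\textbf{R}, relative edge]
$\E_{D'}[Yh(X)]\ge\rho\,\E_{D'}[Yf(X)]$, where $0<\rho<1$.
\end{assumption}

Assumption \textbf{(A)} is the $(\sigma/2,\gamma/2)$-weak learner of \cite{diklst}. It implies \textbf{(R)} with $\rho=\gamma$. Conversely, \textbf{(R)} implies \textbf{(A)} with $\gamma=\rho\sigma$.

\medskip\noindent\textbf{The hyperparameter.} Throughout, we set
\begin{equation}\label{eq:b}
b=\frac{\beta-\sigma}{1-\beta\sigma}\in(0,\beta],\qquad \nu=\frac{1-b}{2}.
\end{equation}
Our errors converge to $\nu$, which is close to $\eta$:
\begin{equation}\label{eq:nu}
\nu-\eta=\frac{\sigma(1-\beta^2)}{2(1-\beta\sigma)}\le\min\Big\{\frac{\sigma}{2},\ \frac{2\eta\sigma}{1-\sigma}\Big\}.
\end{equation}

\noindent\textbf{The noise-free rate.} Let $W_k$ be a sum of $k$ independent signs of mean $r\in(0,1)$, and let
\[
B_T(r)=\pr[W_T<0]+\tfrac12\pr[W_T=0].
\]
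The following estimate is standard; see Appendix~\ref{app:tail}.
\begin{lemma}\label{lem:tail}
$B_T(r)$ is the Bayes error for guessing a uniform sign from $T$ conditionally independent copies, each flipped with probability $(1-r)/2$. Moreover,
$\frac14(1-r^2)^T\le B_T(r)\le\frac12e^{-r^2T/2}$.
\end{lemma}

\section{Twist-proper potentials}\label{sec:twist}

We now build losses of the margin $z=yH(x)$ of a score $H:\mathcal X\to\mathbb R$.

\begin{definition}
The \emph{untwisted version} of a non-increasing loss $\Lambda$ with values in $[0,1]$ is
\begin{equation}\label{eq:untwist}
\Phi(z)=(1-\nu)\Lambda(z)+\nu\,\big(1-\Lambda(-z)\big).
\end{equation}
\end{definition}

Two features of this map matter. First, $\Phi(0)=\nu+b\Lambda(0)$, whatever the actual noise. Second, the $0$-$1$ loss is mapped to itself away from $z=0$.

\medskip\noindent\textbf{The booster's twist.} Let $v\ge0$ be the weight function of $\Lambda$, that is, $-\Lambda'$ or a finite difference. The weight function of $\Phi$ is then $(1-\nu)v(z)+\nu v(-z)$. For the losses we use, $v=a\cdot(1-\theta)$, where $a\ge0$ is even and $\theta$ is odd with values in $(-1,1)$. Given $H$, write $A=a(H(x))$ and $\Theta=\theta(H(x))$. With $z=yH(x)$, define
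\begin{equation}\label{eq:wsq}
\begin{aligned}
w(x,y)&=(1-\nu)v(z)+\nu v(-z)=A(1-by\Theta),\\
q(x,y)&=(1-\nu)v(z)-\nu v(-z)=A(b-y\Theta),\\
s(x,y)&=y\,w(x,y)=A(y-b\Theta).
\end{aligned}
\end{equation}
Thus $w$ is the weight of an example and $s$ is its signed weight. The quantity $q$ will measure the progress that a round must make.

\begin{lemma}\label{lem:twist}
If $D$ has bias at least $\beta$, the following hold almost surely.
\begin{itemize}
\item[\textbf{(a)}] $\E[s\mid x]=A\,(\E[Y\mid x]-b\Theta)$.
\item[\textbf{(b)}] $f(x)\E[s\mid x]\ge\sigma\,\E[w\mid x]+\frac{\beta-\sigma}{2}A(1-\Theta^2)$.
\item[\textbf{(c)}] $f(x)\E[s\mid x]\ge\E[q\mid x]$.
\item[\textbf{(d)}] $q=bA(1-\Theta^2)-\Theta s$ \ and \ $w\ge\frac12A(1-\Theta^2)$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:twist}. Part \textbf{(a)} is twist-properness in first-order form. If $\Theta$ is read as an estimate of the label mean, the conditional risk is stationary at $\Theta=\E[Y\mid x]/b$, which undoes symmetric noise of rate $\nu$. Part \textbf{(b)} shows that the distribution proportional to $w\cdot D$ has bias at least $\sigma$, and its last term is the slack. Part \textbf{(c)} handles the fact that the true noise rate at $x$ may be far below $\nu$: the over-correction supplies at least as much signal as it demands.

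\medskip\noindent\textbf{A fixed potential.} Let $S(u)=1/(1+e^{-u})$. The sigmoid loss $S(-z)$ is the $\alpha=\infty$ member of the family studied in \cite{sns}, composed with $S$. For $\varepsilon\in(0,1)$, choose $c>0$ with $S(-c)=\varepsilon/2$. Untwisting $\Lambda(z)=S(-z-c)$ gives
\[
\phi(z)=(1-\nu)S(-z-c)+\nu S(c-z).
\]

\begin{theorem}\label{thm:fixed}
Let $H_0=0$ and $H_{t+1}=H_t+c_th_{t+1}$ with $|h_{t+1}|\le1$. Let $D_t$ be proportional to $-\phi'(yH_t(x))\cdot D$. Then every $D_t$ has bias at least $\sigma$. Suppose that $\E_{D_t}[Yh_{t+1}(X)]\ge\gamma$ for every $t$, and that each step $c_t$ lowers $\E\phi(YH(X))$ at least as much as the step $\gamma/2$ does. Then
\[
\pr[YH_t(X)\le0]\le\nu+\varepsilon
\]
for all but at most $16/(\gamma\varepsilon)^2$ values of $t$.
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. The potential $\phi$ is smooth, strictly decreasing, and tends to $0$ at $+\infty$. It thus meets every condition in \cite{ls10} except convexity. Suppose, as in their counterexample, that some convex combination $F$ of base classifiers and their negations has $fF\ge\mu>0$. Then $\E_{D_t}[YF(X)]\ge\mu\sigma$, so the greedy coordinate always has edge $\gamma=\mu\sigma$. By \eqref{eq:nu}, small $\sigma$ and $\varepsilon$ bring the error as close to $\eta$ as desired. Under symmetric noise of rate $\eta$, this means that the error on clean labels is as close to $0$ as desired.

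\section{Boosting an untwisted majority}\label{sec:boost}

For optimal rates we let the loss change with time. Fix an odd $T$ and a drift $r\in(0,1)$. For integers $z\equiv t\pmod 2$, let
\[
\Lambda_t(z)=\pr[z+W_{T-t}<0]\quad(t\le T),\qquad v_t(z)=\tfrac12\pr[z+W_{T-t-1}=0]\quad(t<T).
\]
Let $\Phi_t$ be the untwisted version of $\Lambda_t$. With $\lambda=\operatorname{artanh}r$, the function $v_t(z)e^{\lambda z}$ is even. Hence $v_t=a_t\cdot(1-\theta)$, where
\[
a_t(z)=\tfrac12\big(v_t(z)+v_t(-z)\big),\qquad\theta(z)=\tanh(\lambda z).
\]
We define $A,\Theta,w,q,s$ by \eqref{eq:wsq} from $v_t$ and the current tally $H_t=h_1+\dots+h_t$. Note that $|q|\le w\le1/2$ and $A\le1/2$. For a candidate voter $h:\mathcal X\to\{-1,1\}$, let
\[
\Delta_t(h)=\E\big[\Phi_{t+1}\big(Y(H_t(X)+h(X))\big)-\Phi_t\big(YH_t(X)\big)\big].
\]

\begin{lemma}\label{lem:step}
We have $\Delta_t(h)=r\,\E[q]-\E[s\,h]$, and
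\[
\err(\sgn H_T)=\nu+b\,B_T(r)+\sum_{t=0}^{T-1}\Delta_t(h_{t+1}).
\]
\end{lemma}

The proof is in Appendix~\ref{app:step}. It remains to find, in each round, a voter whose $\Delta_t$ is not much above $0$. Algorithm 1 does this in one of two modes. A mode specifies a \emph{padding} $p(x)$, which is extra mass carrying a uniformly random label, and a set of \emph{free voters}, which cost no call to \wl.

\medskip\noindent\textbf{Mode \textsc{Vote}.} The padding is $p=0$. For $t\ge1$, the only free voter is the previous voter $h_t$. For $t=0$ there is none.

\medskip\noindent\textbf{Mode \textsc{Blunt}.} The padding uses the slack in Lemma~\ref{lem:twist}\textbf{(b)}:
\begin{equation}\label{eq:pad}
p(x)=\frac{\beta-\sigma}{2\sigma}\,A(1-\Theta^2).
\end{equation}
The free voters are the $t+2$ functions $\sgn(j-H_t)$ with $j\in\{-t-1,-t+1,\dots,t+1\}$.

\medskip
In both modes, \wl{} is run on the distribution
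\begin{equation}\label{eq:Dt}
D_t(dx,y)\ \propto\ w(x,y)\,D(dx,y)+\tfrac12\,p(x)\,D_X(dx),
\end{equation}
where $D_X$ is the marginal of $D$ on $\mathcal X$.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1} \ub\\[3pt]
\textbf{Input} mode, odd $T$, drift $r$, accuracy $\kappa$, confidence $\delta$.\\
Step 1: let $H_0=0$ and $\tau=\kappa/(3T)$. To \emph{test} $h$ in round $t$, estimate $\Delta_t(h)$ to within $\tau$ on fresh examples, and accept if the estimate is at most $2\tau$.\\
Step 2: \textbf{for} $t=0,\dots,T-1$\\
\hspace*{1.5em}Step 2.1: test the free voters;\\
\hspace*{1.5em}Step 2.2: while no voter is accepted, run \wl{} on $D_t$ and test its output;\\
\hspace*{1.5em}Step 2.3: let $h_{t+1}$ be an accepted voter, and let $H_{t+1}=H_t+h_{t+1}$.\\
\textbf{Output} $\sgn H_T$.
\end{minipage}}
\end{center}

In the next two theorems, $\kappa,\delta\in(0,1)$. The algorithm is allowed at most
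\[
K=3T+\lceil5\ln(3/\delta)\rceil
\]
calls to \wl. If \wl{} fails with probability at most $\delta/(3T)$, then $T$ calls suffice. Outside these calls, the numbers of examples, arithmetic operations and evaluations of weak hypotheses are polynomial in $m$, $T$, $1/\sigma$, $1/\kappa$ and $\log(1/\delta)$. Both theorems are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:vote}
Suppose that \textbf{(R)} holds. With probability at least $1-\delta$, mode \textsc{Vote} with $r=\rho$ returns an unweighted majority vote of $T$ weak hypotheses whose error is at most
\[
\nu+(1-2\nu)\,B_T(\rho)+\kappa.
\]
In particular, $T=O(\log(1/\varepsilon)/\rho^2)$ voters give error $\nu+\varepsilon$. Under \textbf{(A)}, the same holds with $\rho=\gamma$.
\end{theorem}

For $\eta=0$ we have $\nu=0$, and we recover Freund's bound.

\begin{corollary}\label{cor:margin}
Let $\mathcal H$ be a finite class of $\pm1$-valued functions, and let $0<\varepsilon<\beta$. Suppose that $fF\ge2\rho$ for some convex combination $F$ of members of $\mathcal H$. Then, with constant confidence, a majority vote of $O(\log(2/\varepsilon)/\rho^2)$ members of $\mathcal H$ with error at most $\eta+\varepsilon$ can be found from $\mathrm{poly}(\log|\mathcal H|,1/\rho,1/\varepsilon)$ examples, in time $\mathrm{poly}(|\mathcal H|,1/\rho,1/\varepsilon)$.
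\end{corollary}

A weak learner that only satisfies \textbf{(A)} may return edge $\gamma$ even on clean data. Padding forces it to work harder.

\begin{theorem}\label{thm:blunt}
Suppose that \textbf{(A)} holds. With probability at least $1-\delta$, mode \textsc{Blunt} with $r=\gamma/(3\sigma)$ returns a classifier whose error is at most
\[
\nu+(1-2\nu)\,B_T\Big(\frac{\gamma}{3\sigma}\Big)+\kappa.
\]
The classifier is a deterministic branching program of length $T$ and width at most $T+1$, in which each layer reads at most one weak hypothesis.
\end{theorem}

At the accuracy $\eta(1+O(\sigma))$ of \cite{diklst}, Theorem~\ref{thm:blunt} needs
\[
O\Big(\frac{\sigma^2\log(1/(\eta\sigma))}{\gamma^2}\Big)\quad\text{calls, in place of}\quad O\Big(\frac{\log^2(1/\eta)}{\gamma^2}\Big).
\]
The first bound is always $O(\log(1/\eta)/\gamma^2)$, and it is much smaller when $\sigma$ is small. For instance, in the setting of Corollary~\ref{cor:margin} with constant $\eta$, one has $\sigma\asymp\varepsilon$ and $\gamma\asymp\rho\varepsilon$. The two bounds then read $\log(1/\varepsilon)/\rho^2$ and $1/(\rho\varepsilon)^2$.

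\section{Optimality}

A \emph{black-box booster} knows the numerical parameters but not the class $\mathcal C$. It draws examples from $D$ and may run \wl{} on any lists of $m$ labeled points. It may evaluate the returned hypotheses anywhere, compute without limit, and output any classifier. We only require that it draw $o(N)$ examples on a domain of size $N$ when the other parameters are fixed. \ub{} is such a booster.

\begin{theorem}\label{thm:lower}
Let $0<\rho<\rho_1<1$ and $\delta_0\in(0,1/3]$. There is a sample size $m$ for which the following holds, for every $T$ and every black-box booster that makes at most $T$ calls. For each $N$, there are a target on $N$ points, a distribution with symmetric noise of rate $\eta$, and a weak learner that satisfies \textbf{(R)} with failure probability at most $\delta_0$, such that the booster's output has error at least
\[
\eta+(1-2\eta)\,B_T(\rho_1)-o(1)
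\]
with probability $1-o(1)$ as $N\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Let $\rho_1\downarrow\rho$ and $\sigma,\kappa\downarrow0$. For reliable weak learners and odd $T$, the bounds of Theorems~\ref{thm:vote} and~\ref{thm:lower} then meet at $\eta+(1-2\eta)B_T(\rho)$. So under \textbf{(R)}, Massart noise is exactly as hard to boost through as symmetric noise, and no way of combining hypotheses beats a majority vote. Under \textbf{(A)}, we obtain the optimal number of calls.

\begin{corollary}\label{cor:theta}
Let $\gamma\le\sigma/2$ and $\varepsilon>0$, with $2(\nu-\eta)\le\varepsilon\le(1-2\eta)/8$. Under \textbf{(A)}, the least number of calls with which a black-box booster reaches error $\eta+\varepsilon$ with probability $2/3$ is
\[
\Theta\Big(\frac{\sigma^2}{\gamma^2}\,\log\frac{1-2\eta}{\varepsilon}\Big).
\]
The implied constants are absolute.
\end{corollary}

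Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Conclusion}

A loss that untwists symmetric noise keeps every reweighted distribution within the reach of a Massart weak learner. This yields a noise-tolerant potential booster, a majority vote with the exact noise-free error term, and, after deliberate blunting, the optimal number of calls. Our boosters need to know the noise bound and the parameters of the weak learner, and we have not optimized their sample complexity. One question remains open. Under \textbf{(A)} alone, our vote uses $O(\log(1/\varepsilon)/\gamma^2)$ calls, while the optimal rate is attained by a branching program. We do not know whether a vote can attain it too.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:tail}}\label{app:tail}

Let $P_+$ and $P_-$ be the laws of the $T$ copies given the sign. The Bayes rule is the majority, so $B_T(r)=\frac12\sum\min(P_+,P_-)$. Also $\sum\sqrt{P_+P_-}=(1-r^2)^{T/2}$. The upper bound follows from $\min(P_+,P_-)\le\sqrt{P_+P_-}$. For the lower bound, Cauchy--Schwarz gives
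\[
(1-r^2)^T\le\sum\min(P_+,P_-)\cdot\sum\max(P_+,P_-)\le4B_T(r).\qquad\square
\]

\subsection{Proof of Lemma \ref{lem:twist}}\label{app:twist}

Part \textbf{(a)} is immediate from \eqref{eq:wsq}. Put $\psi=f(x)\E[Y\mid x]\in[\beta,1]$ and $k=f(x)\Theta\in(-1,1)$. Then
\[
f(x)\E[s\mid x]=A(\psi-bk),\qquad\E[w\mid x]=A(1-b\psi k),\qquad\E[q\mid x]=A(b-\psi k).
\]

For \textbf{(b)}, the expression $\psi-bk-\sigma(1-b\psi k)$ increases with $\psi$, since its slope is $1+\sigma bk>0$. By \eqref{eq:b}, its value at $\psi=\beta$ is
\[
\beta-\sigma-bk(1-\beta\sigma)=(\beta-\sigma)(1-k).
\]
We conclude with $1-k\ge1-|\Theta|\ge(1-\Theta^2)/2$.

For \textbf{(c)}, since $\psi\ge\beta\ge b$,
\[
(\psi-bk)-(b-\psi k)=(\psi-b)(1+k)\ge0.
\]

For \textbf{(d)}, we have $bA(1-\Theta^2)-\Theta A(y-b\Theta)=A(b-y\Theta)=q$. Also $w\ge A(1-|\Theta|)\ge A(1-\Theta^2)/2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

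Let $v(z)=S'(z+c)>0$. Its even part $a$ and the odd function $\theta=1-v/a$ are as required in Section~\ref{sec:twist}. Since $S'$ is even,
\[
\omega(z):=-\phi'(z)=(1-\nu)v(z)+\nu v(-z).
\]
Lemma~\ref{lem:twist}\textbf{(b)} therefore shows that $D_t$ has bias at least $\sigma$.

From $|S''|\le S'$ we get $|\omega'|\le\omega$, and so $\omega(z+u)\le e^{|u|}\omega(z)$. For $|u|\le1$, Taylor's formula gives
\[
\phi(z+u)\le\phi(z)-u\,\omega(z)+(e^{|u|}-1-|u|)\,\omega(z)\le\phi(z)-u\,\omega(z)+u^2\omega(z).
\]
Let $Z_t=\E\,\omega(YH_t(X))$. Taking $u=(\gamma/2)Yh_{t+1}(X)$ shows that round $t$ lowers the risk by at least $\gamma^2Z_t/4$. The risk lies in $[0,1]$, so $Z_t>\varepsilon^2/4$ for at most $16/(\gamma\varepsilon)^2$ values of $t$. Moreover, the risk never exceeds $\phi(0)=\nu+b\varepsilon/2$.

For $u\le c$ we have $S(u)=S'(u)/S(-u)\le(2/\varepsilon)S'(u)$. Hence, for $z\le0$,
\[
1-\phi(z)=(1-\nu)S(z+c)+\nu S(z-c)\le(2/\varepsilon)\,\omega(z).
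\]
It follows that $\pr[YH_t(X)\le0]\le\phi(0)+(2/\varepsilon)Z_t$. This is at most $\nu+\varepsilon$ whenever $Z_t\le\varepsilon^2/4$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}

Let $z\equiv t\pmod2$. The integer $z+W_{T-t-1}$ is even, so
\[
\Lambda_{t+1}(z-1)-\Lambda_{t+1}(z+1)=2v_t(z).
\]
Let $M$ be the average of $\Lambda_{t+1}(z-1)$ and $\Lambda_{t+1}(z+1)$. Then $\Lambda_{t+1}(z+u)=M-u\,v_t(z)$ for $u=\pm1$. Conditioning on the first step of the walk gives $\Lambda_t(z)=M-r\,v_t(z)$. Thus
\[
\Lambda_{t+1}(z+u)-\Lambda_t(z)=(r-u)\,v_t(z).
\]
Applying this to $(z,u)$ and to $(-z,-u)$ gives
\[
\Phi_{t+1}(z+u)-\Phi_t(z)=(1-\nu)(r-u)v_t(z)-\nu(r+u)v_t(-z).
\]
With $z=yH_t(x)$ and $u=yh(x)$, the right side equals $rq-sh$. This proves the first claim.

For odd $z$, we have $\Phi_T(z)=\mathbf 1[z<0]$. Also $\Phi_0(0)=\nu+bB_T(r)$. The second claim follows by telescoping. \hfill$\square$

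\subsection{Proof of Theorems \ref{thm:vote} and \ref{thm:blunt}}\label{app:main}

Fix a round $t$. Let $Z=\E[w+p]$ be the normalizer in \eqref{eq:Dt}. Step 4 shows that $Z>0$ whenever \wl{} is called after accurate tests. The padding has label mean zero, so $\E_{D_t}[Yh(X)]=\E[sh]/Z$ for every $h$.

\medskip\noindent\textbf{Step 1: \wl{} may be run on $D_t$.} By Lemma~\ref{lem:twist}\textbf{(b)} and \eqref{eq:pad}, in both modes,
\[
f(x)\,\E_{D_t}[Y\mid x]=\frac{f(x)\E[s\mid x]}{\E[w\mid x]+p(x)}\ge\sigma\qquad D_t\text{-almost surely.}
\]

\noindent\textbf{Step 2: progress in mode \textsc{Vote}.} Suppose that $h$ meets the guarantee \textbf{(R)}. By Lemma~\ref{lem:twist}\textbf{(c)},
\[
\E[sh]\ge\rho\,\E[sf]\ge\rho\,\E[q].
\]
Since $r=\rho$, Lemma~\ref{lem:step} gives $\Delta_t(h)\le0$.

\medskip\noindent\textbf{Step 3: progress in mode \textsc{Blunt}.} Suppose that every free voter has $\Delta_t>0$, and that $h$ meets the guarantee \textbf{(A)}. We show that $\Delta_t(h)\le0$. Let $P=b\,\E[A(1-\Theta^2)]\ge0$.

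Let $U$ be uniform on $[-1,1]$. Set $g_U(x)=1$ if $U>\Theta$, and $g_U(x)=-1$ otherwise. Since $\Theta$ increases with $H_t(x)$, every $g_U$ is a free voter. Its average over $U$ is $-\Theta$. Averaging $\Delta_t(g_U)>0$ over $U$ and using Lemma~\ref{lem:twist}\textbf{(d)} gives
\[
r\,\E[q]>\E[-\Theta s]=\E[q]-P.
\]
As $r\le1/3$, it follows that $\E[q]<P/(1-r)\le\frac32P$.

On the other hand, Lemma~\ref{lem:twist}\textbf{(d)} and \eqref{eq:pad} give
\[
\sigma(w+p)\ge\Big(\frac\sigma2+\frac{\beta-\sigma}{2}\Big)A(1-\Theta^2)\ge\frac b2\,A(1-\Theta^2),
\]
so $Z\ge P/(2\sigma)$. Therefore
\[
\E[sh]\ge\gamma Z\ge\frac{\gamma}{2\sigma}P=r\cdot\frac32P\ge r\,\E[q],
\]
as claimed.

\medskip\noindent\textbf{Step 4: finite samples.} The algorithm gives up if it exceeds $K$ calls or the sampling budget below. We bound three failure events by $\delta/3$ each.

\emph{Tests.} There are at most $J=T(T+1)+K$ tests. Each averages the variable $rq-sh\in[-1,1]$ over $\lceil2\tau^{-2}\ln(6J/\delta)\rceil$ fresh examples. By Hoeffding's inequality, all tests are accurate to within $\tau$, except with probability $\delta/3$. An accurate test accepts every voter with $\Delta_t\le\tau$, and no voter with $\Delta_t>3\tau$. We now follow the run up to its first inaccurate test, if there is one.

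\emph{Sampling.} In mode \textsc{Vote} at $t=0$, the weight is a positive constant, so $D_0=D$ is sampled directly. In every other case, a call is made only after a free voter $g$ has been rejected. Then $\tau<\Delta_t(g)\le2\E[w]$, so $Z>\tau/2$. To sample from $D_t$, draw $(x,y)$ from $D$. Keep $(x,y)$ with probability $\sigma w(x,y)$, keep $x$ with a uniform label with probability $\sigma p(x)$, and otherwise discard the draw. These two probabilities sum to at most $3/4$. Each draw is kept with probability $\sigma Z>\sigma\tau/2$. By a Chernoff bound, a budget of $O(Km/(\sigma\tau))$ draws supplies all calls, except with probability $\delta/3$.

\emph{Calls.} By Step 1, each call meets its guarantee with probability at least $2/3$, given the past. By Step 2 or Step 3, its output then has $\Delta_t\le0$, so it is accepted and the round ends. Since $K\ge3T$, the probability that $K$ calls contain fewer than $T$ such successes is at most $e^{-2K/9}\le\delta/3$. If \wl{} fails with probability at most $\delta/(3T)$, a union bound shows instead that one call per round suffices.

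Outside the three failure events, all $T$ rounds finish with $\Delta_t(h_{t+1})\le3\tau$. Lemma~\ref{lem:step} bounds the error by $\nu+bB_T(r)+\kappa$, and $b=1-2\nu$.

In mode \textsc{Vote}, every voter is an output of \wl, and the bound on $T$ follows from Lemma~\ref{lem:tail}. In mode \textsc{Blunt}, $H_{t+1}(x)$ is determined by $H_t(x)$ and at most one weak hypothesis. Since $H_t$ takes at most $t+1$ values, this is the stated branching program. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $X$ be uniform on $N$ points. Draw $f$ uniformly from $\{-1,1\}^N$, let $\mathcal C=\{f\}$, and flip each label with probability $\eta$. On each call, the weak learner draws fresh independent signs $\xi(x)$ of mean $\rho_1$. It returns $h=f$ on the points of its input list, and $h=f\xi$ elsewhere.

\medskip\noindent\textbf{Step 1: this learner satisfies (R).} Put $\zeta=\delta_0(\rho_1-\rho)^2\sigma^2/2$ and $m=\lceil\zeta^{-1}\ln(2/(\zeta\delta_0))\rceil$. Neither depends on $N$. Let $D'$ have marginal $\pi$, and suppose that $\psi(x):=f(x)\E_{D'}[Y\mid x]\ge\sigma$ on its support. Put $G=\sum_x\pi(x)\psi(x)=\E_{D'}[Yf(X)]\ge\sigma$.

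Call $x$ heavy if $\pi(x)>\zeta$, and light otherwise. All heavy points appear among the $m$ examples, except with probability $\zeta^{-1}e^{-\zeta m}\le\delta_0/2$. When they do,
\[
\E_{D'}[Yh(X)]\ge\sum_{x\text{ heavy}}\pi(x)\psi(x)+\sum_{x\text{ light}}\pi(x)\psi(x)\xi(x).
\]
The right side has mean at least $\rho_1G$, and variance at most $\sum_{x\text{ light}}\pi(x)^2\le\zeta$. By Chebyshev's inequality, it falls below $\rho G$ with probability at most $\delta_0/2$.

\medskip\noindent\textbf{Step 2: the booster learns little.} Draw the signs $\xi_1,\dots,\xi_T$ for all calls in advance. Give the booster the complete tables $f\xi_1,\dots,f\xi_T$, and let it query $f$ adaptively at $n+Tm$ points, where $n=o(N)$ bounds its number of examples. With these and its own coins, it can simulate the original interaction.

Given the tables, the values $f(x)$ are independent. Let $e(x)$ be the smaller of the two posterior probabilities of $f(x)$. By Lemma~\ref{lem:tail}, the $e(x)$ are independent and identically distributed with mean $B_T(\rho_1)$.

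Now condition also on the booster's coins and on the answers to its queries. This fixes its output $g$. The unqueried values of $f$ remain independent, with the same posteriors. So the fraction of points where $g\ne f$ is an average of $N$ conditionally independent indicators, and its conditional mean is at least
\[
\frac1N\sum_xe(x)-\frac{n+Tm}{N}.
\]
Apply Hoeffding's inequality to these indicators and to the $e(x)$. With probability $1-o(1)$, the fraction is at least $B_T(\rho_1)-o(1)$. Finally, $\err(g)=\eta+(1-2\eta)\pr[g(X)\ne f(X)]$. Averaging over $f$ gives a fixed target with the stated property. \hfill$\square$

\subsection{Proof of Corollaries \ref{cor:margin} and \ref{cor:theta}}\label{app:cor}

For Corollary~\ref{cor:margin}, take $\sigma=\varepsilon$, so that $\nu\le\eta+\varepsilon/2$ by \eqref{eq:nu}. If $D'$ has bias at least $\sigma$, then $\E_{D'}[YF(X)]\ge2\rho\,\E_{D'}[Yf(X)]$, and some $h\in\mathcal H$ does at least as well as $F$. With probability $2/3$, the empirically best member of $\mathcal H$ on $O(\log(2|\mathcal H|)/(\rho\sigma)^2)$ examples loses at most $\rho\sigma\le\rho\,\E_{D'}[Yf(X)]$. This gives \textbf{(R)}. Apply Theorem~\ref{thm:vote} with $\kappa=\varepsilon/4$ and with $T$ chosen by Lemma~\ref{lem:tail} so that $B_T(\rho)\le\varepsilon/4$.

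For the upper bound in Corollary~\ref{cor:theta}, apply Theorem~\ref{thm:blunt} with $\delta=1/3$, $\kappa=\varepsilon/4$, and the least odd $T\ge18(\sigma/\gamma)^2\ln(2\beta/\varepsilon)$. Lemma~\ref{lem:tail} gives $bB_T(\gamma/(3\sigma))\le\varepsilon/4$, and $\nu\le\eta+\varepsilon/2$ by assumption.

For the lower bound, apply Theorem~\ref{thm:lower} with $\rho=\gamma/\sigma$, $\rho_1=3\rho/2\le3/4$ and $\delta_0=1/3$. The weak learner there satisfies \textbf{(A)}. By Lemma~\ref{lem:tail}, a successful booster with $T$ calls must have $\varepsilon\ge\frac\beta4(1-\rho_1^2)^T$. Since $-\ln(1-\rho_1^2)\le\rho_1^2/(1-\rho_1^2)\le6\rho^2$, we obtain
\[
T\ge\frac{\sigma^2}{6\gamma^2}\ln\frac{\beta}{4\varepsilon}\ge\frac{\sigma^2}{18\gamma^2}\ln\frac{\beta}{\varepsilon},
\]
where the last step uses $\varepsilon\le\beta/8$. \hfill$\square$

\end{document}
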